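\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{conj}[thm]{Conjecture}
\newcommand{\Mk}{M^{[k]}}
\newcommand{\Mp}{M^{[2]}}

\begin{document}
\title{Sharp Bounds for Group Testing with Pools of Fixed Size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $\Mk(d,n)$ be the worst-case number of sequential group tests needed to identify $d$ defective items among $n$ when every test contains exactly $k$ items. Cariolaro, Shen and Zhang gave a formula for $d=1$ and conjectured one for $k=2$. We extend the first formula, to within one test, to every fixed $d$, provided that $k$ is large in terms of $d$ and $n\ge(2d+1)k$. For all $d$, $k$ and $n\ge(d+1)k$ we prove that
\[
\Mk(d,n)=\frac nk+d\log_2\frac{k}{\ln2}+O\bigl(dk^{-1/6}+\log(d+1)\bigr).
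\]
We also prove that $\Mp(d,n)=\lfloor(n+3d)/2\rfloor-1$ for $n\ge2d+1$, so that the conjecture fails for every $d\ge4$. For the remaining $d\le n-2$ we find $\Mp(d,n)$ exactly, unless $n-d$ lies between $2^{-1/3}n^{2/3}$ and $2^{1/3}n^{2/3}$.
\end{abstract}

\section{Introduction}

Group testing goes back to Dorfman's proposal to screen blood samples in pools \cite{Do}. In its combinatorial form \cite{DH}, a population of $n$ items contains exactly $d$ defective items, and the others are pure. A test on a subset is positive if the subset contains a defective item, and negative otherwise. Each test may depend on the earlier results. Following Cariolaro, Shen and Zhang \cite{CSZ}, we require every test to contain exactly $k$ items, and write $\Mk(d,n)$ for the least number of tests that always suffices to identify the defective items. Throughout, $0<d<n$ and $\log$ is the binary logarithm.

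The paper \cite{CSZ} gives a formula for $\Mk(1,n)$, which for tests of at most $k$ items is due to Katona \cite{Ka}. It also determines $\Mp(2,n)$, proves that
\begin{equation}\label{old}
\Mp(d,n)\le\lceil n/2\rceil+2d-3\qquad(3\le d\le\lfloor n/2\rfloor-1),
\end{equation}
and conjectures that equality holds.

The closest other work allows tests of at most $k$ items. For at most $d$ defectives, Benevides, Gerbner, Palmer and Vu \cite[Theorem 17]{BGPV} place the number of tests between $\lceil n/k\rceil-2+\log\binom{k+1}{d}$ and $\lceil n/k\rceil-2+d\lceil1+\log k\rceil$. Gebhard et al.\ \cite{Ge} establish the leading term $n/k$ in a sparse regime, even when errors are allowed. Aldridge \cite{Al} analyses a splitting algorithm that uses about $(n-d)/k+d(1+\log k)$ tests when $k$ is a power of two. Its case $k=2$ is due to Fischer, Klasner and Wegener \cite{FKW}, and already indicates that \eqref{old} is wasteful for large $d$. For general $k$, these results leave the coefficient of $d$ undetermined.

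We shall prove three results. In Section 3 we extend the formula for $d=1$ to every fixed $d$, with an error of at most one test, when $k$ is large and $n\ge(2d+1)k$. In Section 4 we allow any $d$ and $k$ with $n\ge(d+1)k$. We show that, beyond the $n/k$ tests that cover the population, each defective costs $\log(k/\ln2)+o(1)$ tests as $d,k\to\infty$; here $\log(k/\ln 2)\approx\log k+0.529$. In Section 5 we find $\Mp(d,n)$ exactly in the whole range of \eqref{old}, and for all other $d\le n-2$ outside a window of $O(n^{2/3})$ values.

\section{Preliminary results}

A \emph{pool} is a set of $k$ items, and a \emph{list} is an ordered set of items. A set is \emph{contaminated} if it contains a defective item. A \emph{candidate} is a $d$-set consistent with the results so far. We write $[w]=\{1,\dots,w\}$ and put $\binom md=0$ for $m<d$. The following facts are standard.

\begin{prop}\label{basic}
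If $N$ candidates remain, at least $\log N$ further tests are needed in the worst case. Once $k$ pure items are known, the following hold.
\begin{enumerate}
\item[(a)] Any set of at most $k$ items can be tested.
\item[(b)] The first defective of a contaminated list of $w\le k$ items can be found with $\lceil\log w\rceil$ tests.
\item[(c)] If $m$ items contain exactly $e$ defectives, these can be found with at most $m/k+e(\log k+2)$ tests.
\end{enumerate}
\end{prop}

\begin{proof}
The first claim is the information-theoretic bound. For (a), fill up the set with pure items. For (b), use the halving method on initial segments. For (c), test $k$ unclassified items, or all of them if fewer remain. Discard them if the result is negative, apply (b) if it is positive, and repeat until $e$ defectives are found.
\end{proof}

The halving method can lose almost a whole test through rounding. Chang and Hwang \cite{CH} showed that two disjoint sets of sizes $w$ and $h$, each containing exactly one defective, can be searched together with $\lceil\log(wh)\rceil$ tests. We borrow their idea of testing parts of two sets at once. We need an approximate, weighted version that tolerates further defectives.

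Suppose that an algorithm has some fixed goal. Suppose also that $x\in[w]$ and $y\in[h]$ are unknown integers, and that each question ``is $x>r$ and $y>s$?'' can be answered by one test. Call a subset of $[w]\times[h]$ \emph{$t$-solvable} if, once $(x,y)$ is known to lie in it, the goal can be reached with at most $t$ tests. Give each $x$ a weight $v_x\ge0$, and write $v(I)=\sum_{x\in I}v_x$ and $V=v([w])$.

\begin{prop}\label{corner}
Let $c\ge1$ and $Vc\ge1$. Suppose that every nonempty initial segment $I$ of $[w]$ splits into an initial segment $I'$, possibly empty, and a final segment $I''$ with the following property: for every interval $J\subseteq[h]$ and integer $t\ge0$ with $v(I'')(|J|+c)\le2^t$, both $I'\times J$ and $I''\times J$ are $t$-solvable. Then $[w]\times[h]$ is $t$-solvable whenever
\[
Vh\le\bigl(1-25(c/h)^{1/4}\bigr)2^t.
\]
\end{prop}

\begin{proof}
A \emph{rectangle} is a set $I\times J$, where $I$ is an initial segment of $[w]$ and $J$ is an interval. Its weight is $v(I)|J|$. A \emph{step} is a union of two rectangles, possibly empty, whose intervals $J$ are adjacent. Its weight is the sum of their weights. Put $E=Vc$ and $e_t=25E^{1/4}2^{3t/4}$. We prove by induction that rectangles of weight at most $2^t-e_t$, and steps of weight at most $2^t-1.6e_t$, are $t$-solvable. This suffices, since $Vh\le2^t$ implies $e_t\le25(c/h)^{1/4}2^t$.

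If $2^t\le2E$, then $e_t>2^t$ and there is nothing to prove. This covers $t=0$. In passing from $t$ to $t+1$ we may therefore assume that $2^t>E$. Then $e_t\ge25E$, and $2^{3/4}>1.68$ gives
\begin{equation}\label{rec}
e_{t+1}\ge1.6e_t+2E,\qquad 1.6e_{t+1}\ge2.6e_t+E.
\end{equation}

Take a rectangle $I\times J$ of weight at most $2^{t+1}-e_{t+1}$. Let $J''$ be the longest final segment of $J$ with $v(I'')(|J''|+c)\le2^t$. Ask whether $(x,y)\in I''\times J''$. If so, we are done. If not, and $J''=J$, we are left with $I'\times J$ and are again done. Otherwise the excluded part has weight greater than $2^t-V(c+1)\ge2^t-2E$. What remains is a step of weight at most $2^t-e_{t+1}+2E$, which is $t$-solvable by \eqref{rec}.

Now take a step of weight at most $2^{t+1}-1.6e_{t+1}$, and put $\rho=2^t-e_t$. Notice that $\rho\ge0$, by \eqref{rec}. If both rectangles have weight at most $\rho$, separate them by a question about $y$ alone. Otherwise take a rectangle of weight greater than $\rho$. At its end away from the other rectangle, cut off as many values of $y$ as possible while keeping the weight of the piece at most $\rho$. A question about $y$ separates this piece from the rest. The piece has weight greater than $\rho-E$, so the rest is a step of weight at most $2^t-1.6e_{t+1}+e_t+E$. Both are $t$-solvable, by \eqref{rec}.
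\end{proof}

In the next two corollaries we assume that $k$ pure items are known.

\begin{cor}\label{merge}
Let $X$ and $Y$ be disjoint contaminated lists of $w$ and $h$ items, where $w+h\le k$. Let $U$ be a positive integer with $wh/U\le(1-25(U/h)^{1/4})2^t$. Then $t$ tests suffice to find the first defective of $X$ and to confine the first defective of $Y$ to an interval of at most $U$ items.
\end{cor}

\begin{proof}
Let $x$ and $y$ be the positions of these two defectives. The first $r$ items of $X$ and the first $s$ items of $Y$ together test negative exactly when $x>r$ and $y>s$. Take $v_x=1/U$ and $c=U$. Let $I''$ consist of the last $2^i$ elements of $I$, where $2^i\le|I|<2^{i+1}$. If $2^i(|J|+U)/U\le2^t$, then $i\le t$ and $|J|\le U2^{t-i}$. So in either $I'\times J$ or $I''\times J$, we can find $x$ with $i$ tests and confine $y$ with $t-i$ more. Now apply Proposition \ref{corner}.
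\end{proof}

\begin{cor}\label{scan}
For every integer $\mu\ge0$ and every $\eta>0$ there is a constant $c$ with the following property. Let $X$ be a contaminated list, and let $C_1,\dots,C_\mu$ be sets, called cells, with $|X|+|C_i|\le k$. Call $\{i:C_i\text{ is contaminated}\}$ the pattern. Let $W(S)\in\{0\}\cup[1,\infty)$ be given for $S\subseteq[\mu]$, and assume that:
\begin{enumerate}
\item[(i)] $W(S)\ge W(S')$ if $S\subseteq S'$, and $W(S)=0$ only if $S$ cannot be the pattern;
\item[(ii)] if the pattern is known to be $S$, and the first defective of $X$ is known to lie in an interval $J$, then $t$ tests finish the problem whenever $W(S)|J|\le2^t$.
\end{enumerate}
Then $t$ tests finish the problem whenever $(1+\eta)(|X|+c)\sum_SW(S)\le2^t$.
\end{cor}

\begin{proof}
We use induction on $\mu$, the case $\mu=0$ being (ii). Let $(1+\eta')^2=1+\eta$, and let $c'\ge1$ be the constant for $\mu-1$ and $\eta'$. Put $x=1$ if $C_\mu$ is contaminated and $x=2$ otherwise. Let $y$ be the position of the first defective of $X$. Each question of Proposition \ref{corner} is a test on an initial segment of $X$, with or without $C_\mu$. Put
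\[
v_1=(1+\eta')\sum_{S\ni\mu}W(S),\qquad v_2=(1+\eta')\sum_{S\not\ni\mu}W(S).
\]
By (i), $v_1\le v_2$ and $v_1+v_2\ge1$. By induction, applied to the list $J$, the set $\{x\}\times J$ is $t$-solvable if $v_x(|J|+c')\le2^t$. Thus the hypothesis of Proposition \ref{corner} holds with the constant $c'$ and with $I''$ the last element of $I$. We may enlarge the range of $y$ to $h=|X|+c$. It remains to choose the integer $c$ so large that $1-25(c'/c)^{1/4}\ge1/(1+\eta')$.
\end{proof}

Two further facts will be needed for $k=2$. Let
\[
\tau(m,r)=\sum_{i=0}^{m-1}\lfloor i/r\rfloor .
\]
This is the number of edges in $r$ disjoint cliques, as equal as possible, on $m$ vertices. Tur\'an's theorem \cite{Tu} states that a graph on $m$ vertices with no independent set of size $r+1$ has at least $\tau(m,r)$ edges.

\begin{prop}\label{unique}
If $r\ge2$, a graph on $m+r$ vertices with exactly one independent set of size $r$ has at least $2m+\tau(m,r-1)$ edges.
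\end{prop}

\begin{proof}
Each of the $m$ vertices outside that set has at least two neighbours in it, since otherwise an exchange would give a second such set. Among themselves, these $m$ vertices span at least $\tau(m,r-1)$ edges, by Tur\'an's theorem.
\end{proof}

\begin{prop}\label{classes}
Let $k=2$, and suppose that two pure items are known. Suppose that the unclassified items, $e$ defective and $f$ pure, are partitioned into classes, each known to contain at most one pure item. Let $\rho$ be the number of these items minus the number of classes. If $\rho\le e-1$, then $2e-1+\lfloor f/2\rfloor-\rho$ tests suffice.
\end{prop}

\begin{proof}
We use induction on the bound, which is positive. We may assume that $f\ge1$. If some class has size $s\ge2$, test one of its items alone. If the item is defective, $e$ and $\rho$ both drop by $1$. If it is pure, the whole class is classified, and $e$ and $\rho$ both drop by $s-1$. In either case the bound drops, and $e-\rho$ is unchanged.

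Now let $\rho=0$. If $e=f=1$, one test suffices. Otherwise test a pair. A negative result lowers $f$ by $2$. If the result is positive and $e\ge2$, make the pair a class, so that $\rho=1$. In both cases the bound drops by $1$. If the result is positive and $e=1$, one more test finishes, and the bound was at least $2$.
\end{proof}

\section{The case of fixed $d$}

Put
\[
\Lambda=\Lambda(n)=\max\Bigl\{j+\log\binom{n-jk}{d}: j\ge0,\ n-jk\ge d\Bigr\},
\]
where $j$ is an integer.

\begin{thm}\label{fixed}
We always have $\Mk(d,n)\ge\lceil\Lambda\rceil$. For every $d\ge1$ and $\varepsilon>0$ there is a $k_0$ such that
\[
\Mk(d,n)\le\lceil\Lambda+\varepsilon\rceil\qquad\text{whenever $k\ge k_0$ and $n\ge(2d+1)k$.}
\]
\end{thm}

\begin{proof}
The lower bound is the argument used for $d=1$ in \cite{Ka,CSZ}. Answer the first $j$ tests negatively. The algorithm cannot finish before making them, and at least $\binom{n-jk}{d}$ candidates remain afterwards.

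For $d=1$ and $n\ge2k$, the algorithm of those papers attains this bound. It tests up to $\lceil n/k\rceil-2$ disjoint pools, and then halves the first positive pool or the remaining items. Its first test is on a pool and exhibits $k$ pure items, so the later tests are possible.

Let $d\ge2$ and let $k$ be large. Implied constants depend only on $d$. Fix a small $\eta>0$ and add $z=\lceil\eta k\rceil$ fictitious pure items. They are left out of all tests, but we count candidates as if they could be defective. We have
\begin{equation}\label{lam}
\Lambda\ge n/k+d\log k-O(1),\qquad \Lambda(n+z)\le\Lambda+O(\eta).
\end{equation}
For the first inequality take $j=\lfloor n/k\rfloor-1$. For the second, notice that $\binom{m+k}{d}\ge(1+k/m)\binom md$. Hence the maximum defining $\Lambda(n+z)$ is attained with $m=n+z-jk\ge k$, and then $\binom md\le(1+O(\eta))\binom{m-z}{d}$.

The algorithm begins by testing disjoint pools of real items. Let $m$ be the current number of items, fictitious ones included, outside the negative pools. If the first pool is positive, continue until a negative one appears. If the first pool is negative, continue as long as no pool has been positive and $\binom{m-k}{d}\ge\frac12\binom md$. This inequality forces $m\ge2k$, so another pool is available.

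Suppose that this takes $t_1$ tests, of which $j$ are positive, and leaves $N$ candidates. If the first pool was positive, then $m\ge2dk$ and
\[
N\le k^j\binom{m-j}{d-j}\le\Bigl(\frac{dk}{m}\Bigr)^j\binom md\le2^{-j}\binom md.
\]
If the last pool was positive, then $j=1$ and $N=\binom md-\binom{m-k}{d}\le\frac12\binom md$. If $j=0$, then $N=\binom md$ and $\binom{m-k}{d}<\frac12\binom md$, which implies $m<2dk$. In every case $t_1+\log N\le\Lambda(n+z)$ and $t_1\le(n-m)/k+d+1$. So \eqref{lam} gives
\begin{equation}\label{budget}
N\le(1+O(\eta))2^{\Lambda-t_1},\qquad \Lambda-t_1\ge m/k+d\log k-O(1).
\end{equation}
Let $\mu\ge d$ be a large integer depending only on $d$, and put $\nu=\mu+2d$.

\medskip\noindent\textbf{Case 1: $m>\nu k$.}
Then $j\ge1$, and one more test yields a contaminated list $X$ of at most $\lceil k/2\rceil$ items. Choose $\mu$ disjoint cells of size $\lfloor k/2\rfloor$ among the real items outside $X$ and the negative pools. The pattern has at most $d-1$ elements. Once it is known, we can halve the interval $J$ and apply Proposition \ref{basic}(c) to at most $m-(\mu-d)k/3$ items. Hence Corollary \ref{scan} applies with
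\[
W(S)=8^d\,2^{m/k-\mu/3}k^{d-1}\quad\text{for }|S|\le d-1,
\]
and $W(S)=0$ otherwise. At most $(\mu+1)^d$ of the weights are nonzero, and $|X|+c\le k$ for large $k$. The number of tests after the first $t_1$ is therefore at most
\[
m/k+d\log k+d\log(\mu+1)-\mu/3+O(1).
\]
By \eqref{budget}, this is at most $\Lambda-t_1$ if $\mu$ is large enough.

\medskip\noindent\textbf{Case 2: $m\le\nu k$.}
List the $m$ items, with a positive pool first if there is one, and with the fictitious items last. Let $Y$ be that pool, or the whole list if $j=0$. Repeat the following operation $b$ times, where $b$ is a constant chosen below. Test the longest initial segment of $Y$ that contains the first element of at most half of the candidates. Then replace $Y$ by the part that contains the first defective.

The tested segment has at most $k$ items. This needs proof only if $j=0$ and $|Y|>k$. Let $m'\le m$ count the items from the start of $Y$ to the end of the list. There are at most $\binom{m'}{d}$ candidates, and $\binom{m'}{d}-\binom{m'-k}{d}$ of them begin in the first $k$ items of $Y$. This is more than half, because $\binom{m'-k}{d}/\binom{m'}{d}$ is nondecreasing in $m'$ and is less than $1/2$ at $m'=m$.

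An item lies in at most $m^{d-1}$ candidates, so at most $2^{-b}N+2m^{d-1}$ candidates survive. Let $X$ consist of the real items of the final $Y$, and let $Z$ consist of all items after $X$. Let $N'$ be the number of $(d-1)$-subsets of $Z$ that meet each of the positive pools other than the one listed first. Then
\begin{equation}\label{wN}
|X|\,N'\le2^{-b}N+2m^{d-1},\qquad \gamma k^{d-1}\le N'\le m^{d-1},
\end{equation}
where $\gamma>0$ depends only on $d$ and $\eta$. For the lower bound on $N'$, take one item from each of those pools and complete the set with fictitious items.

Let $K\ge d$ be a large constant, and let $h$ be the power of two with $k/(2K)<h\le k/K$. Since $N\le(\nu k)^d$, \eqref{wN} allows us to choose $b=b(d,\eta,K)$ so that $|X|\le h$ for large $k$. Cut each of the other positive pools, and the rest of $Z$, into cells of size $h$, allowing one shorter cell in each. There are $O(K)$ cells, of which at most $d$ are short. Call a set of cells \emph{full} if it has $d-1$ members and includes a cell from each of the other positive pools. Put
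\[
W(S)=\begin{cases}
h^{d-1}&\text{if $S$ is full},\\
2(2dh)^{d-1}&\text{if }|S|\le d-2,\\
0&\text{otherwise}.
\end{cases}
\]
Condition (i) of Corollary \ref{scan} is clear. If the pattern is full, $X$ and each of its cells contain exactly one defective, and $\lceil\log|J|\rceil+(d-1)\log h$ tests finish. If the pattern has at most $d-2$ cells, all the defectives lie in a known set of at most $dh\le k$ items, and $\lceil\log|J|\rceil+(d-1)\lceil\log(dh)\rceil$ tests finish. So (ii) holds.

The full sets without short cells contribute at most $N'$ to $\sum W(S)$. The other sets contribute $O(K^{d-2}h^{d-1})=O(k^{d-1}/K)$. By \eqref{wN}, we can choose $K=K(d,\eta)$ so that $\sum W(S)\le(1+\eta)N'$. Corollary \ref{scan} now finishes the problem with $t$ tests whenever $2^t\ge(1+\eta)^2(|X|+c)N'$, where $c$ does not depend on $k$ or $n$. By \eqref{wN} and \eqref{budget}, for large $k$,
\[
2^b(|X|+c)N'\le N+2^b(c+2)(\nu k)^{d-1}\le(1+O(\eta))2^{\Lambda-t_1}.
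\]
If $\eta$ is small enough in terms of $d$ and $\varepsilon$, we may therefore take $t=\lceil\Lambda+\varepsilon\rceil-t_1-b$. This completes the proof.
\end{proof}

For $\varepsilon\le1$ the two bounds differ by at most one, and they agree whenever $\lceil\Lambda\rceil-\Lambda\ge\varepsilon$. Here is an example.

\begin{cor}
If $k$ is a sufficiently large power of two, $k$ divides $n$ and $n\ge5k$, then $\Mk(2,n)=n/k+2\log k$.
\end{cor}

\begin{proof}
The maximum is attained at $n-jk=3k$, so $\Lambda=n/k+2\log k+\log(9/16)+o(1)$. Since $-1<\log(9/16)<0$, the two bounds agree.
\end{proof}

Notice that for $d=1$ a test is equivalent to the test on its complement. Hence $\Mk(1,n)=M^{[n-k]}(1,n)$, and the case $n\ge2k$ determines all values. In particular $M^{[5]}(1,7)=M^{[2]}(1,7)=4$. The equality statement of \cite[Theorem 3.1]{CSZ} would give $3$, so it needs this correction when $n<2k$.

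\section{The case of arbitrary $d$}

We now remove the requirement that $k$ be large in terms of $d$.

\begin{thm}\label{uniform}
There is an absolute constant $C$ such that, for all $d,k\ge1$ and $n\ge(d+1)k$,
\[
-\frac dk-\log(d+1)-4\le\Mk(d,n)-\frac nk-d\log\frac{k}{\ln2}\le Cdk^{-1/6}+1.
\]
\end{thm}

\begin{proof}
We begin with the lower bound. Fix $\lfloor n/k\rfloor$ disjoint pools, and let $N_j$ count the $d$-sets that meet each of the first $j$. We claim that
\begin{equation}\label{pos}
\Mk(d,n)\ge j+\log N_j\qquad(0\le j<d).
\end{equation}
Answer the first $j$ tests positively. As $N_j\ge2$, it is enough to show that any $j$ pools have at least $N_j$ common transversals of size $d$.

Suppose that an item $a$ lies in two of the pools, one of which is $T$. Some item $a'$ lies in none of them. Replace $a$ by $a'$ in $T$. This does not affect the $d$-sets that contain both or neither of $a,a'$. Take a $(d-1)$-set $D$ that avoids $a,a'$ and meets all pools not containing $a$. Let $\alpha\in\{0,1\}$ indicate that $D$ meets $T$, and let $\beta\in\{0,1\}$ indicate that $D$ meets all other pools containing $a$. The number of transversals among $D\cup\{a\}$ and $D\cup\{a'\}$ changes from $1+\alpha\beta$ to $\alpha+\beta$, and so does not increase. Repeating this operation makes the pools disjoint, which proves \eqref{pos}.

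Let $R$ contain each item independently with probability $p=1-2^{-1/k}$. Then $R$ misses each fixed pool with probability $1/2$, independently. Let $A_j^+$ be the event that $R$ meets each of the first $j$ pools, and let $A_j^-$ be the event that it misses them all. We claim that some event $A$, of the form $A_j^+$ with $j<d$ or of the form $A_j^-$, satisfies
\begin{equation}\label{tails}
\Pr(|R|\ge d\mid A)\ge\tfrac14,\qquad\Pr(|R|\le d\mid A)\ge\tfrac14.
\end{equation}
If $\Pr(|R|\ge d)<1/2$, use the fact that $\Pr(|R|\ge d\mid A_d^+)=1$. It gives a $j<d$ with
\[
\Pr(|R|\ge d\mid A_j^+)<\tfrac12\le\Pr(|R|\ge d\mid A_{j+1}^+).
\]
Since $\Pr(A_{j+1}^+\mid A_j^+)=1/2$, the event $A_j^+$ satisfies \eqref{tails}. If $\Pr(|R|\le d)<1/2$, argue in the same way with the events $A_j^-$. Given the last of these, $R$ is empty with probability greater than $1/2$. In the remaining case take $j=0$.

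Put $f(i)=\Pr(|R|=i\mid A)$. This is a convolution of binomial distributions, some of them conditioned to be nonzero. Each is log-concave and supported on an interval, and convolution preserves these properties \cite{Ho}. Let $i_0$ be a mode of $f$. By \eqref{tails}, $f(i_0)\ge1/(4(d+1))$. If $i_0\le d$, log-concavity gives $f(i_0)f(d+i)\le f(d)f(i_0+i)$ for $i\ge0$. Summing over $i$ gives $f(d)\ge f(i_0)/4$. The case $i_0>d$ is symmetric. Thus, if $A$ contains $N$ sets of size $d$,
\[
2^jNp^d(1-p)^{n-d}=f(d)\ge\frac1{16(d+1)}.
\]
By \eqref{pos} or by Theorem \ref{fixed}, $\Mk(d,n)\ge j+\log N$. The lower bound follows, because $p\le(\ln2)/k$.

We now describe an algorithm. First test disjoint pools until one is negative, and discard that pool. This is possible since $n\ge(d+1)k$, and it supplies $k$ pure items. The positive pools found on the way, at most $d$ in number, will serve as the first positive pools needed below. They are not tested again, and each of their tests is charged to the step that uses the pool. If $k<2^{36}$, the algorithm of Proposition \ref{basic}(c) then takes at most $n/k+d(\log k+2)$ tests in total, which is enough for a suitable $C$.

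Let $k\ge2^{36}$, and choose $K=2^b\ge64$ with $K^6\le k<(2K)^6$. Put
\[
u_i=\Bigl\lfloor-k\log\Bigl(1-\frac{i}{2K}\Bigr)\Bigr\rfloor\quad(0\le i\le K),\qquad h_i=u_{i+1}-u_i .
\]
Thus $u_0=0$ and $u_K=k$. By the mean value theorem, $h_i$ is within $1$ of a number between $k/((2K-i)\ln2)$ and $k/((2K-i-1)\ln2)$. Hence $k/(2K)\le h_i\le2k/K$, and
\begin{equation}\label{block}
1+b+\log h_i=\log\frac k{\ln2}+\frac{u_i}{k}+O(1/K).
\end{equation}

The algorithm works in $d$ rounds. After round $r$, it has identified $r-1$ defectives and holds in reserve a contaminated list $X$ of at most $2k/K$ items. As in arithmetic coding, the reserve carries a fraction of a test over to the next round. All other items not yet discarded or identified are called free. A round has three steps.
\begin{enumerate}
\item Test pools of free items, discarding the negative ones, until a positive pool is found. If fewer than $k$ items are free, take them all and append fictitious pure items, which are dropped at the end of the round.
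\item The positions $u_i$ cut the positive pool into $K$ blocks. With $b$ tests on initial segments, find the block $Y$ that contains its first defective. Discard the $u_i$ items before $Y$. The items after $Y$ stay free.
\item In the first round, make $Y$ the reserve. In later rounds, apply Corollary \ref{merge} to $X$ and $Y$, and make the resulting interval of $Y$ the new reserve. The other items of $X$ and $Y$, except the defective just identified, become free.
\end{enumerate}
In step 3 write $w=|X|$, $h=|Y|$ and $H=wh/(1-36/K)$. Choose $t\ge0$ with $K\le H/2^t<2K$, and put $U=\lceil H/2^t\rceil\le2K$. Then
\[
25(U/h)^{1/4}\le25(4K^2/k)^{1/4}\le36/K,
\]
so Corollary \ref{merge} applies with these $t$ and $U$. Moreover,
\begin{equation}\label{carry}
t+\log U\le\log w+\log h+O(1/K).
\end{equation}

Consider the quantity
\[
\Phi=(\text{tests charged so far})+\log|X|-\frac{\text{items discarded so far}}{k},
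\]
where the term $\log|X|$ is initially $0$. A negative pool of $k$ real items leaves $\Phi$ unchanged. By \eqref{block} and \eqref{carry}, each round increases $\Phi$ by at most $\log(k/\ln2)+O(1/K)$. After round $d$, the last defective is found with $\lceil\log|X|\rceil$ tests. Since $1/K<2k^{-1/6}$, the total is as required.

It may happen that step 1 of some round $r\ge2$ exhausts the free items without a positive result. Then all $e=d-r+2\ge2$ remaining defectives lie in $X$, and $|X|\le k/32$. The last short pool and $e$ applications of the halving method cost at most
\[
1+e\lceil\log|X|\rceil\le\log|X|+(e-1)\log k
\]
tests. As $e-1$ rounds have been left out, the bound holds in this case too.
\end{proof}

\section{The case $k=2$}

Let $g=n-d$ be the number of pure items. If $g<2$, every test is positive, so we assume that $g\ge2$. Put
\[
A=2d+\tau(d,g-1),\qquad B=2d-1+\lfloor g/2\rfloor+\tau(d-1,g).
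\]

\begin{thm}\label{pairs}
We have $\max\{A,B\}\le\Mp(d,n)\le A+\lfloor g/2\rfloor$. Furthermore,
\[
\Mp(d,n)=\begin{cases}
B&\text{if $d<g$ or $g^3\ge2n^2$},\\
A&\text{if $2g^3\le n^2$}.
\end{cases}
\]
\end{thm}

\begin{proof}
Let $G$ be the graph of the pairs that have tested positive, and let $Z$ be the union of those that have tested negative. The possible sets of pure items are the independent $g$-sets of $G$ that contain $Z$.

To obtain the lower bound $A$, answer positively whenever this is consistent. A negative answer is then given only to a pair contained in every independent $g$-set. So the algorithm cannot finish until $G$ has exactly one independent $g$-set, and Proposition \ref{unique} applies.

To obtain the lower bound $B$, let $\mathcal S$ be the family of independent $(g+1)$-sets of the current graph $G$. Answer a test $\{u,v\}$ positively if some member of $\mathcal S$ does not contain both $u$ and $v$. Otherwise answer negatively, provided that $|Z\cup\{u,v\}|\le g-1$. If neither rule applies, call the test \emph{critical}. Until the first critical test, $\mathcal S$ is nonempty, all its members contain $Z$, and $|Z|\le g-1$. A member of $\mathcal S$ therefore contains at least two possible pure sets, and the algorithm cannot have finished.

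Consider $G$ and $Z$ just before the first critical test $\{u,v\}$. Choose a $g$-set $Q$ with $Z\subset Q\subseteq Z\cup\{u,v\}$. Then $\mathcal S=\{Q\cup\{x\}:x\in L\}$ for some nonempty set $L$ disjoint from $Q$. Joining one vertex of $Q$ to all but one of the vertices of $L$ would leave exactly one independent $(g+1)$-set. By Proposition \ref{unique},
\begin{equation}\label{crit}
|E(G)|+|L|-1\ge2(d-1)+\tau(d-1,g).
\end{equation}
Answer the critical test positively. Every set $Z\cup\{x\}\cup\{x'\}$ described in the two cases below is then still a possible pure set.

\medskip\noindent\textbf{Case 1: $|Z|=g-1$.}
Take the sets $Z\cup\{x\}$ with $x\in L$; here no second item $x'$ is added. While $|L|\ge2$, answer any test that meets $L$ positively, and delete from $L$ one of the tested items. Other tests do not distinguish between these sets. Thus at least $|L|-1$ further tests are needed. There have also been at least $\lfloor g/2\rfloor$ negative tests, and one critical test. By \eqref{crit}, the total is at least $B$.

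\medskip\noindent\textbf{Case 2: $|Z|=g-2$.}
Now $Q=Z\cup\{u,v\}$. Take the sets $Z\cup\{x,x'\}$ with $x\in L$ and $x'\in\{u,v\}$. Apply the same rule to the two sets $L$ and $\{u,v\}$: if a test meets one that still has at least two items, answer positively and delete just one such tested item. This forces $(|L|-1)+1$ further tests. There have been at least $\lceil g/2\rceil-1$ negative tests and one critical test, so the total is again at least $B$.

\medskip
For the upper bounds, let $a_1,\dots,a_g$ be nonnegative integers with sum $d$ and maximum $a$. We shall show that
\begin{equation}\label{alg}
\Mp(d,n)\le2d+\sum_{i=1}^g\binom{a_i}{2}+\max\bigl\{a_1a_2,\ \lfloor g/2\rfloor-a\bigr\}.
\end{equation}
Write $\Sigma=\sum_i\binom{a_i}{2}$. Start with $g$ classes of one item each. Offer the other $d$ items one at a time, $a_i$ of them to class $i$, with the last offer going to a class for which $a_i=a$. An offered item is tested with each member of the class in turn, and joins the class if all the results are positive. Stop at the first negative result. Every class contains at most one pure item.

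Suppose that no result is negative. Then $d+\Sigma$ tests have been made, and each class contains exactly one pure item. Testing all but one of the pairs between classes $1$ and $2$ identifies their pure items, at a cost of at most $a_1a_2+a_1+a_2$. For $i\ge3$, class $i$ is then resolved with $a_i$ tests. The total is at most $2d+\Sigma+a_1a_2$.

Suppose instead that a negative result occurs after $J\le d-1$ items have joined, during an offer to a class of size $s$. The successful offers cost at most $J+\Sigma-(a-1)$ tests, and the last offer costs at most $s$. It identifies two pure items and $s-1$ defectives. Regard the items not yet offered as classes of size one, and apply Proposition \ref{classes} with
\[
e=d-s+1,\qquad f=g-2,\qquad\rho=J-s+1\le e-1.
\]
It finishes with at most $2d-s-J+\lfloor g/2\rfloor-1$ tests. The total is at most $2d+\Sigma+\lfloor g/2\rfloor-a$, and \eqref{alg} follows.

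Now take the $a_i$ as equal as possible, with $a_1=\lfloor d/g\rfloor$. Then $\Sigma=\tau(d-1,g)+a-1$, so \eqref{alg} gives the bound $B$ provided that $a_1a_2+a\le\lfloor g/2\rfloor$. If $d<g$, the left side equals $1$. In general it is at most $(a_1+1)^2\le(n/g)^2$, which is at most $g/2$ when $g^3\ge2n^2$.

Finally, split $d$ into $g-1$ parts as equal as possible. Split a largest part $\sigma$ further into $a_1=\lfloor\sigma/2\rfloor$ and $a_2=\lceil\sigma/2\rceil$. Then $2d+\Sigma+a_1a_2=A$, so \eqref{alg} is at most $A+\lfloor g/2\rfloor$. If $2g^3\le n^2$, then $\sigma+1\ge n/g$ gives
\[
a_1a_2+a\ge(a_1+1)a_2=\lfloor(\sigma+1)^2/4\rfloor\ge\lfloor g/2\rfloor,
\]
and \eqref{alg} equals $A$. This completes the proof.
\end{proof}

When $d<g$ we have $\tau(d-1,g)=0$, which gives the following.

\begin{cor}
For all $d\ge1$ and $n\ge2d+1$,
\[
\Mp(d,n)=\Bigl\lfloor\frac{n+3d}{2}\Bigr\rfloor-1.
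\]
In particular, equality holds in \eqref{old} exactly when $d=3$, or when $d=4$ and $n$ is even.
\end{cor}

The cases $d=1,2$ agree with the values in \cite{CSZ}. The smallest counterexample to the conjecture made there is $\Mp(4,11)=10$.

When $d\ge g$ and $n^2/2<g^3<2n^2$, Theorem \ref{pairs} determines $\Mp(d,n)$ only to within $\lfloor g/2\rfloor$ tests. We have not been able to close this gap, and we expect that the algorithm above remains optimal.

\begin{conj}
For all $d\ge1$ and $g\ge2$, $\Mp(d,d+g)$ is the minimum of the right side of \eqref{alg} over all nonnegative integers $a_1,\dots,a_g$ with sum $d$.
\end{conj}

\begin{thebibliography}{99}
\bibitem{Al} M. Aldridge, \emph{Rates of adaptive group testing in the linear regime}, arXiv:1901.09687 (2019).
\bibitem{BGPV} F. S. Benevides, D. Gerbner, C. T. Palmer and D. K. Vu, \emph{Generalising separating families of fixed size}, arXiv:1509.00131 (2015).
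\bibitem{CSZ} D. Cariolaro, Z. Shen and Y. Zhang, \emph{Group testing with pools of fixed size}, arXiv:1407.3631 (2014).
\bibitem{CH} G. J. Chang and F. K. Hwang, \emph{A group testing problem on two disjoint sets}, SIAM J. Algebraic Discrete Methods, \textbf{2} (1981), 35--38.
\bibitem{Do} R. Dorfman, \emph{The detection of defective members of large populations}, Ann. Math. Statist., \textbf{14} (1943), 436--440.
\bibitem{DH} D.-Z. Du and F. K. Hwang, \emph{Combinatorial Group Testing and its Applications}, 2nd edition, World Scientific, Singapore, 2000.
\bibitem{FKW} P. Fischer, N. Klasner and I. Wegener, \emph{On the cut-off point for combinatorial group testing}, Discrete Appl. Math., \textbf{91} (1999), 83--92.
\bibitem{Ge} O. Gebhard, M. Hahn-Klimroth, O. Parczyk, M. Penschuck, M. Rolvien, J. Scarlett and N. Tan, \emph{Near-optimal sparsity-constrained group testing: improved bounds and algorithms}, arXiv:2004.11860 (2020).
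\bibitem{Ho} S. G. Hoggar, \emph{Chromatic polynomials and logarithmic concavity}, J. Combin. Theory Ser. B, \textbf{16} (1974), 248--254.
\bibitem{Ka} G. O. H. Katona, \emph{Combinatorial search problems}, in: A Survey of Combinatorial Theory (J. N. Srivastava et al., eds.), North-Holland, Amsterdam, 1973.
\bibitem{Tu} P. Tur\'an, \emph{On an extremal problem in graph theory} (in Hungarian), Mat. Fiz. Lapok, \textbf{48} (1941), 436--452.
\end{thebibliography}
\end{document}
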